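# On the complexity of cache analysis for random replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache analysis asks whether some path through a control-flow graph leaves a given block in the cache, or out of it. Monniaux and Touzeau showed that this is NP-complete for LRU and PSPACE-complete for FIFO, PLRU and NMRU. Under random replacement, the corresponding question is whether some path makes the probability of a hit, or of a miss, exceed a given threshold.

We study this question in their model: one cache set, initially empty, with all paths considered feasible. It is decidable in polynomial time for two ways, and *undecidable* for every fixed associativity from three on. In contrast, once an additive tolerance $\varepsilon$ is allowed (with $1/\varepsilon$ in unary), paths of polynomial length suffice, even when the associativity is part of the input. The problem is then NP-hard and lies in promise-MA. Random replacement is thus the hardest of these policies to analyze exactly, but resembles LRU when analyzed approximately.

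## 1 Introduction

A cache with $N$ ways holds at most $N$ memory blocks. When it is full and another block is requested, the replacement policy selects a victim. The *random* policy draws this victim uniformly, and changes nothing on a hit.

Whether this policy suits real-time systems has been debated [6, 12]. Static probabilistic timing analyses compute safe bounds for it, both for single traces [1] and for programs with branches [5]. These bounds are conservative, and one may ask whether this can be avoided.

For deterministic policies, the cost of exactness is known. Monniaux and Touzeau [8] proved that analysis is NP-complete for LRU, and PSPACE-complete for FIFO, pseudo-RR, PLRU and NMRU. With procedure calls, LRU remains NP-complete, while FIFO, PLRU and NMRU become EXPTIME-complete [7]. Persistence analysis for LRU is also NP-complete [14]. We know of no such classification for random replacement.

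We keep the model of [8]. There is one cache set, and empty lines are filled before any eviction. A control-flow graph is a finite directed multigraph with a block on each edge, and every path is feasible. The path does not depend on the random choices of the cache.

**Definition 1 (Exist-Hit).** The *exist-hit* problem for random replacement is:

- *Inputs:* a control-flow graph with node set $V$, a starting node and a final node; the associativity $N$, in unary; a block $a$; a rational threshold $\lambda$.
- *Output:* is there a path from the starting node to the final node after which an initially empty cache contains $a$ with probability greater than $\lambda$?

**Definition 2 (Exist-Miss).** The *exist-miss* problem asks the same about the probability that the cache does not contain $a$.

In either problem, we call the relevant probability the *success probability* of the path. For a deterministic policy and $0\le\lambda<1$, these are the problems of [8].

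**Definition 3.** In the problems *with tolerance*, the input also contains $\varepsilon>0$, where $1/\varepsilon$ is an integer in unary. One must accept if some path has success probability at least $\lambda+\varepsilon$, and reject if all have success probability at most $\lambda$.

We prove that, for both exist-hit and exist-miss:

- the problem is solvable in polynomial time for $N=2$ (Theorem 6);
- it is undecidable for each fixed $N\ge3$, even with a number of blocks that depends only on $N$ (Theorems 18 and 19);
- it stays undecidable if victims are drawn among all lines, including empty ones (Theorem 20);
- with tolerance, it has witnesses of polynomial length, lies in promise-MA, and is NP-hard already for acyclic graphs and $\varepsilon=1/4$ (Theorems 24 and 25).

Threshold problems for probabilistic automata are classically undecidable [9, 13]. Those proofs choose the transition probabilities, whereas here the policy imposes them and we choose only a regular language of accesses. Our reduction rests on two facts. First, a loop over $N-1$ blocks computes an average, in the limit of many iterations. Second, the loops can be arranged so that leaving one early never increases the success probability.

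## 2 Random replacement

### 2.1 Fundamental properties

A cache state is a set of blocks, and is *full* if it has $N$ elements. We write $S+b$ and $S-b$ for insertion and removal. For a function $h$ on full states, let

$$
P_bh(S)=\begin{cases}h(S)&\text{if } b\in S,\\ \frac1N\sum_{y\in S}h(S-y+b)&\text{otherwise.}\end{cases}
$$

For a word $w=b_1\dots b_k$, let $P_w=P_{b_1}\cdots P_{b_k}$. Thus $P_wh(S)$ is the expectation of $h$ after executing $w$ from $S$. Throughout, $\|\cdot\|$ is the supremum norm and

$$\rho_K=N(1-1/N)^K .$$

**Lemma 4.** *Let $|U|\le N$. Execute a word $w$ over $U$ from a full state $S_0$, and let $S$ be the resulting state.*

1. *Given its size, $S\setminus U$ is a uniformly distributed subset of $S_0\setminus U$.*
2. *The expected number of misses is at most $N^2$.*
3. *If $w$ is a concatenation of $K$ words, each containing every block of $U$, then $\mathbb E|U\setminus S|\le\rho_K$.*

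*Proof.* The blocks of $S_0\setminus U$ are never accessed, so permuting them preserves the law of the execution. This gives (1).

The number $k\le N$ of absent blocks of $U$ never increases. At a miss, $k\ge1$ and the cache holds at least $k$ blocks outside $U$, so $k$ decreases with probability at least $k/N$. This gives (2). If $k>0$, a word containing all of $U$ causes a miss. Each such word therefore multiplies the expectation of $k$ by at most $1-1/N$, which gives (3). ∎

We also use the lemma by which exist-miss for LRU was placed in NP.

**Lemma 5** ([8, §3.3]). *For every path with set of blocks $U$, there is a path with the same endpoints, the same set of blocks, and length at most $|V|\,|U|$.*

### 2.2 Two ways

**Theorem 6.** *For $N=2$, exist-hit and exist-miss are solvable in polynomial time.*

*Proof.* Paths with at most one distinct block can be checked directly. An immediate repetition of an access has no effect, so consider a word $b_1b_2\dots$ without such repetitions. Let $\pi_t(c)$ be the probability that $c$ is cached after $b_t$. The state after $b_2$ is $\{b_1,b_2\}$, and for $t\ge3$,

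$$
\pi_t(b_t)=1,\qquad \pi_t(b_{t-1})=\tfrac12+\tfrac12\pi_{t-1}(b_t),\qquad \pi_t(c)=\tfrac12\pi_{t-1}(c)\ \text{ for other } c.
$$

Call $(v,b)$ *reachable* if some path from the starting node to $v$ has at least two distinct blocks and ends with $b$. Let $\bar\pi(v,b,c)$ be the supremum, over these paths, of the probability that $c$ is cached. Then $\bar\pi(v,b,b)=1$. For $c\ne b$, the value $\bar\pi(v,b,c)$ is the maximum of the following terms, where $b'\ne b$:

- $\mathbf 1[c=b']$, whenever some path from the starting node to $v$ is labeled in $b'^+b^+$;
- $\frac12+\frac12\bar\pi(v',b',b)$ if $c=b'$, and $\frac12\bar\pi(v',b',c)$ otherwise, whenever $(v',b')$ is reachable and some path from $v'$ to $v$ is labeled in $b^+$.

This system has polynomial size and is a contraction. Its unique solution is the least solution of the corresponding linear inequalities, and is found by linear programming. Some path exceeds $\lambda$ if and only if the supremum does. For exist-miss, use infima and minima. ∎

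## 3 Averaging machines

In this section and the next, $N\ge3$ is fixed and $m=N-1$. As in [8], the reductions go through an intermediate machine. Its only operation replaces $m$ numbers by their mean. Repeated averaging has been studied for other purposes, such as the mixing of droplets [2].

### 3.1 Definition

**Definition 7.** An *averaging machine* has $n$ registers, an initial vector $x_0\in[0,1]^n$, and a finite directed graph with an initial node and some final nodes. Each final node names an *output register*. Each edge carries a *step* $(I,c,d)$, where $I$ is a set of $m$ registers, and the *leader* $c$ and *trailer* $d$ are distinct elements of $I$. The step replaces all values in $I$ by their mean.

A *run* is a path from the initial node to a final node, with steps $(I_t,c_t,d_t)$ for $1\le t\le T$. Let $v_t$ be the mean computed by step $t$, let $x_t$ be the vector after it, and let $d_{T+1}$ be the output register. The *payoff* of the run is

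$$
m\sum_{t=1}^T N^{-t}v_t+N^{-T}x_T(d_{T+1}).
$$

The *deficit* of a register is the largest value held by any register, minus its own value. Caches will be able to simulate machines in which leaders have much smaller deficits than trailers.

**Definition 8.** A machine is *$R$-tame*, where $R\ge1$, if for each step $t$ of each run there is $\gamma>0$ such that, just before that step:

1. $c_t$ has deficit at most $\gamma/N^3$;
2. every register of $I_t$ has deficit at most $R\gamma$;
3. $d_t$ has deficit at least $\gamma$, and so has $d_{t+1}$ unless it belongs to $I_t$.

Post's correspondence problem (PCP) asks, given pairs of words over $\{1,2\}$, whether some nonempty sequence of these pairs has equal first and second concatenations. It is undecidable [10].

**Proposition 9.** *Fix either of the forms $(1,0,\dots,0)$ and $(0,1,\dots,1)$ for $x_0$. From a PCP instance one can compute an integer $R$, an $R$-tame machine and a rational $\Lambda$ such that:*

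- *if the instance has a solution, some run has payoff greater than $\Lambda$;*
- *otherwise, every run has payoff less than $\Lambda$.*

*The number of registers depends only on $N$.*

The rest of this section proves the proposition.

### 3.2 Banks and rounds

A *bank* consists of $p$ *low* registers and $(m-1)m^2p$ *high* registers. We write each of their values as a *reference* plus a *signal*; a step averages the two parts separately. High registers have reference $H$, and low registers have reference $H-g$, where $g>0$ is the *gap*. References will ensure tameness, and signals will carry the computation.

A *round* has three stages. Each of its steps averages a trailer with $m-1$ high registers not yet used in the round, one of which is the leader.

1. Use each low register as a trailer. This produces $mp$ registers of reference $H-g/m$. Set $p$ of them aside.
2. Use the other $(m-1)p$ as trailers. This produces $m(m-1)p$ registers of reference $H-g/m^2$.
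3. Use all of those as trailers. This produces $(m-1)m^2p$ registers of reference $H-g/m^3$.

There are $m^2p$ steps, so each high register is consumed exactly once. The results of stage 3 become the new high registers, and those set aside become the new low registers. We obtain a bank with

$$
H'=H-g/m^3,\qquad g'=\theta g,\qquad\text{where }\theta=(m^2-1)/m^3. \tag{1}
$$

The sequence of reference means does not depend on which registers are chosen. Since $m\ge2$,

$$
2/m^4\le\theta^2\qquad\text{and}\qquad 1/m\le\tfrac43\theta. \tag{2}
$$

Let $q=m^4$.

**Lemma 10.** *Suppose that $\ell\le p/m^2$ disjoint pairs of high registers contain all the nonzero signals of a bank. There is a double round, depending only on the positions of the pairs, that turns each pair with signals $(e,e')$ into $q$ high registers with signal $(e+e')/q$, and leaves all other signals zero. Its first round divides the largest absolute signal by $m$.*

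*Proof.* In the first round, give each member of each pair a step of its own. Use the first member in stage 1 and set its $m$ results aside. Use the second member in stage 3. Each pair yields $m$ low registers with signal $e/m$ and $m$ high registers with signal $e'/m$.

In the second round, match these in $m$ steps of stage 1. This yields $m^2$ registers with signal $(e+e')/m^2$. Send them through stages 2 and 3, where all the high registers used have signal zero. There is room for these choices because $m^2\ell\le p$. ∎

A bank *represents* $u\in\mathbb Z^{12}$ at *scale* $s>0$ if, for each $i$ and each sign, $q$ designated high registers have signal $\pm su_i$, and all other signals are zero. An *elementary operation* is $u_i:=u_i\pm u_j$ with $i\ne j$, or $u_i:=0$, or the *idle* operation, which does nothing.

**Corollary 11.** *If $p\ge m^2(24+12q)$, each elementary operation can be performed by a double round that does not depend on $u$. The scale becomes $s/q$.*

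*Proof.* Let $u'$ be the desired result. For each $i$, form a pair with sum $su'_i$ and the opposite pair with sum $-su'_i$. Use undesignated high registers for missing terms, and put designated registers first. For each $i$, the remaining designated registers are equally divided between the two signs; pair them so that they cancel. Apply Lemma 10 to these at most $24+12q$ pairs. ∎

Any $6\times6$ integer matrix can thus be applied to the first six coordinates, using the other six as scratch space.

### 3.3 Initialization

A step is *greedy* if its leader has deficit zero and its trailer has positive deficit.

**Lemma 12.** *For either form of $x_0$ and a suitable $n$, a fixed sequence of greedy steps produces two banks with the same $p$, $H$ and $g$, such that:*

- *in each bank, $m^J$ high registers have signal $\delta$, another $m^J$ have signal $-\delta$, and all other signals are zero;*
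- *$0<\delta\le g/(3N^5)$ and $p\ge m^2(m^J+24+12q)$;*
- *the registers outside the banks, called parked, have values at most $H-g$.*

*All these parameters depend only on $N$ and the form of $x_0$.*

*Proof.* Suppose first that we have a supply of *top* registers, which hold the maximum value, and of *bottom* registers, which hold a common smaller value. Take their difference as the unit.

To *split* a register is to average it with $m-1$ tops. Splitting a bottom and its descendants for $j$ generations gives $m^j$ registers of deficit $m^{-j}$. Averaging two bottoms with $m-2$ tops (omit this step if $m=2$), then splitting for $J-1$ generations, gives $m^J$ registers of deficit $2m^{-J}$.

Let $\delta=m^{-J}$, and let $p$ be a multiple of $m^J$. Give each bank $p$ low registers of deficit $1/m$. Its high registers are $m^J$ tops, $m^J$ registers of deficit $2\delta$, and the required number of registers of deficit $\delta$. Let $H$ be the value at deficit $\delta$, so that $g=1/m-\delta$. The inequalities hold when $J$, and then $p$, are large enough.

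This uses fixed numbers $A$ of tops and $A'$ of bottoms. It remains to supply them.

From $(0,1,\dots,1)$, split the first register for $j$ generations, where $m^j\ge A'+N$. Its descendants are the bottoms. Choose $n$ so that exactly $A$ tops remain, and park the surplus bottoms.

From $(1,0,\dots,0)$, average the first register with $m-1$ zeros. Do the same to its descendants, one generation at a time, until there are at least $A$ of them. These are the tops, and the remaining zeros are the bottoms; take $n$ large enough. Average each surplus top with $m-1$ bottoms. The results have deficit $(m-1)/m\ge1/m$. Park them together with the surplus bottoms. ∎

### 3.4 Reduction from Post's correspondence problem

We use the classical encoding of PCP by matrices (see [13]). Read the two concatenations as integers $X,X'$ in base 3; they are equal exactly when the words are. Appending a pair acts by an integer matrix on

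$$(1,X,X',X^2,XX',X'^2),$$

which is initially $(1,0,\dots,0)$. A last integer matrix puts $1-(X-X')^2$ in the first coordinate. This integer is positive if and only if $X=X'$.

Every step contributes to the payoff, so the intermediate values of this computation must be cancelled. This is the purpose of the second bank.

*Proof of Proposition 9.* Call the banks *main* and *mirror*. After initialization they work in lockstep: each step of the main bank is followed by the step of the same rank in the mirror bank. The graph of the machine records which register has which role, which is a finite amount of information. The machine has five parts.

1. Perform the initialization of Lemma 12.
2. In each bank, pair one signal $\delta$ and one signal $-\delta$ with zeros, and cancel the others. By Lemma 10, both banks then represent $(1,0,\dots,0)$. Bring the mirror bank to $(-N,0,\dots,0)$ while the main bank idles. From now on the banks make the same choices, role by role, so each mirror signal is $-N$ times the corresponding main signal.
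3. Apply the matrices of a nondeterministically chosen nonempty sequence of PCP pairs, then the last matrix. Let $u_1$ be the resulting first coordinate in the main bank.
4. Perform an idle double round, with one change. In its first round, some main step has mean signal $-su_1/m$. Perform this step just after its mirror step, rather than just before.
5. Perform any number of idle double rounds, and output a low register.

*Tameness.* By Lemma 10 and (2), absolute signals are at most $g/(3N^5)$ at the start of every double round. They are therefore at most $\eta=g/(2N^5)$ throughout every round, where $g$ is the gap at the start of that round. The low reference increases, so parked registers stay at or below it.

Before each step of a round, the maximum value thus lies in $[H-\eta,H+\eta]$. Take $\gamma=g/N^2$. The leader has deficit at most $2\eta=\gamma/N^3$. All registers of the banks have deficit at most $2g=2N^2\gamma$. A register of reference at most $H-g/m^2$ has deficit at least $g/m^2-2\eta\ge\gamma$. This applies to $d_t$. It also applies to $d_{t+1}$ if step $t$ leaves that register unchanged, including at the end of a round.

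Part 1 has finitely many steps, all greedy. For each of them, $d_{t+1}$ is below the maximum after step $t$, and the maximum never increases. A small enough $\gamma$ and a large enough $R$ therefore serve for these steps as well.

*Payoff.* Let $\bar v_t$ be the actual mean in parts 1 and 2, and the reference mean afterwards, continuing the rounds forever. This sequence is the same for all runs. Set

$$\Lambda=m\sum_{t\ge1}N^{-t}\bar v_t .$$

By (1), $\Lambda$ is a finite sum of geometric series, and is a computable rational.

In parts 3 to 5, a main step with mean signal $e$ and its mirror step contribute $m(N^{-t}e-N^{-t-1}Ne)=0$ beyond their references. The two exchanged steps contribute $N^{-t}(N-1/N)su_1$ instead. The output register has signal zero. Hence

$$
\text{payoff}=\Lambda+\mu u_1-N^{-T}r,\qquad r=m\sum_{j\ge1}N^{-j}\bar v_{T+j}-(H-g), \tag{3}
$$

where $H,g$ are the final parameters and $\mu>0$ does not depend on the length of part 5. The weights $mN^{-j}$ sum to 1, and all references produced after time $T$ are at least $H-g/m$. So

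$$g/2\le r\le1. \tag{4}$$

If $u_1\le0$, the payoff is less than $\Lambda$. If $u_1>0$, it exceeds $\Lambda$ when part 5 is long enough. ∎

## 4 Three ways or more

The registers will be encoded in the success probability of the remainder of the path, viewed as a function of the current cache state. The machine therefore runs backwards with respect to the program.

### 4.1 Loops compute averages

Let $B$ be a finite set of blocks, and let $U\subset B$ have size $m$. For $\varphi:B\setminus U\to\mathbb R$, let $[U,\varphi]$ map a full state $S$ to the mean of $\varphi$ over the nonempty set $S\setminus U$. Define

$$Q_Uh=[\,U,\ y\mapsto h(U+y)\,].$$

By Lemma 4(1), $P_w[U,\varphi]=[U,\varphi]$ for every word $w$ over $U$. Consequently,

$$
P_wh-Q_Uh=P_w(h-Q_Uh). \tag{5}
$$

The function $h-Q_Uh$ vanishes on states that contain $U$. By Lemma 4(3), $P_w$ thus tends to $Q_U$ as $w$ makes more and more passes through $U$.

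**Lemma 13.** *Let $U,U'$ be disjoint sets of $m$ blocks, let $x:B\setminus U'\to\mathbb R$, and let $v$ be the mean of $x$ over $U$. Define $x'$ on $B\setminus U$ by $x'=v$ on $U'$ and $x'=x$ elsewhere. Then*

$$
Q_U[U',\alpha+\beta x]=\Big[U,\ \alpha+\frac{\beta m}{N}v+\frac\beta N x'\Big].
$$

*Proof.* The mean of $x$ over $(U+y)\setminus U'$ is $v$ if $y\in U'$, and $(mv+x(y))/N$ otherwise. In both cases it equals $(mv+x'(y))/N$. ∎

### 4.2 Leaving a loop early

For distinct $c,d\in U$, let $W=U-c$, and let $\omega$ list $W$ with $d$ last. The *gadget* for $(U,c,d)$ is a graph with language

$$\Gamma(U,c,d)=(c\,\omega)^+\,\omega^K .$$

Given $R\ge1$, we fix $K\ge1$ such that $\rho_K\le1/(2RN^5)$.

In the next two lemmas, $S$ is the state reached by executing some $w\in\Gamma(U,c,d)$ from a full state $S_0$, and $\mathcal E$ is the event $U\not\subseteq S$. The first lemma says that if something is absent, it is almost always $c$ alone.

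**Lemma 14.** $\Pr[W\not\subseteq S]\le N\rho_K\Pr[\mathcal E]$.

*Proof.* Condition on the state before the final $\omega^K$. If it contains $U$, both events are impossible. Otherwise $\Pr[W\not\subseteq S]\le\rho_K$ by Lemma 4(3), while $\Pr[\mathcal E]\ge1/N$. Indeed, either $c$ is already absent, or $\omega^K$ causes a miss, which evicts $c$ with probability $1/N$. ∎

**Lemma 15.** *Let $h=[U',\varphi]$ with $U'$ disjoint from $U$, and let $\psi=\max\varphi-\varphi$. Suppose that, for some $\gamma>0$,*

$$\psi(c)\le\gamma/N^3,\qquad \psi\le R\gamma\text{ on }U,\qquad\psi(d)\ge\gamma.$$

*Suppose also that $S_0$ contains a block $z\notin U$ such that $z\in U'$ or $\psi(z)\ge\gamma$. Then $P_wh(S_0)\le Q_Uh(S_0)$.*

*Proof.* Let $D=h-Q_Uh$. By (5), we must show $\mathbb E D(S)\le0$. Outside $\mathcal E$ we have $D(S)=0$.

On $\mathcal E$, put $k=|S\setminus U|\ge2$ and $j=|S\cap U'|$. The value $D(S)$ is linear in $\varphi$ and vanishes for constant $\varphi$, so

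$$D(S)=\sum_{y\notin U'}\kappa_y\varphi(y)=-\sum_{y\notin U'}\kappa_y\psi(y).$$

The coefficients are zero outside $S\cup U$. For $y\in S\setminus(U\cup U')$,

$$\kappa_y=\frac1{N-j}-\frac1{kN}\ge\frac1{2N}.$$

For $y\in U$,

$$\kappa_y=\frac{\mathbf 1[y\in S]}{N-j}-\frac{j/k}{N-1}-\frac{1-j/k}{N}\ \ge\ -\frac12 .$$

When $y\in U\cap S$, this last coefficient is zero for $j=0$. It equals $(1-1/k)/(N(N-1))$ for $j=1$, and is at least $\frac1{N-2}-\frac1{N-1}$ for $j\ge2$. It is thus at least $1/(2N^2)$ whenever $j\ge1$.

Suppose $W\subseteq S$. Then only $\kappa_c$ can be negative. If moreover $z\in S$, some term $\kappa_y\psi(y)$ is at least $\gamma/(2N^2)$: take $y=d$ if $z\in U'$, and $y=z$ otherwise. If instead $W\not\subseteq S$, we still have $D(S)\le mR\gamma/2$. So, on $\mathcal E$,

$$
D(S)\le\frac{\gamma}{2N^3}-\frac{\gamma}{2N^2}\mathbf 1[z\in S]+NR\gamma\,\mathbf 1[W\not\subseteq S].
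$$

The event $\mathcal E$ means that at least two blocks of $S_0\setminus U$ survive. Lemma 4(1) therefore gives $\Pr[\mathcal E\text{ and }z\in S]\ge\frac2N\Pr[\mathcal E]$. With Lemma 14,

$$
\mathbb E D(S)\le\gamma\Pr[\mathcal E]\Big(\frac1{2N^3}-\frac1{N^3}+N^2R\rho_K\Big)\le0. \qquad ∎
$$

### 4.3 Simulation of a tame machine

Take an $R$-tame machine with $n$ registers, and let $|B|=n+m$. A *layout* assigns distinct blocks to the registers, leaving $m$ blocks free. Through the layout, we view a register vector as a function on the assigned blocks.

Fix an initial layout, with free set $U_0$. At step $t$, let $U_t$ be the set of blocks assigned to $I_t$. After the step, the registers of $I_t$ move to the blocks of $U_{t-1}$ in a fixed order, and $U_t$ becomes the free set.

**Definition 16.** The control-flow graph of the machine is built as follows.

- Form the product of the machine's graph with the finite set of layouts, and reverse its edges.
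- Replace each edge by the gadget for the blocks of its set $I$, its leader and its trailer.
- Join a new starting node to each final node of the product by a *prologue*. It lists the free blocks, then the block of the output register.
- Join the initial node of the product to a new final node by an *epilogue*, specified below.

The paths belonging to a run thus read the prologue, then $w_T\dots w_1$, then a word of the epilogue, where $w_t$ is a word of the gadget for step $t$.

**Lemma 17.** *Let $h_0=[U_0,\alpha+\beta x_0]$ with $\beta>0$. Suppose that the success probability of each word of the epilogue, as a function of the full state before it, is at most $h_0$. Suppose also that these functions come arbitrarily close to $h_0$. Then, for each run, the supremum of the success probabilities of its paths is $\alpha+\beta\cdot\mathrm{payoff}$.*

*Proof.* Put $h_t=Q_{U_t}h_{t-1}$. By Lemma 13,

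$$
h_t=\Big[U_t,\ \alpha+\beta m\sum_{i=1}^tN^{-i}v_i+\beta N^{-t}x_t\Big]. \tag{6}
$$

Let $S_t$ be the state just before $w_t$, and let $S_0$ be the state just before the epilogue.

For $t\ge1$, the state $S_t$ contains the last block accessed. This is the block $z$ assigned to $d_{t+1}$ after step $t$, so $z\notin U_t$. If $d_{t+1}\in I_t$, then $z\in U_{t-1}$. Otherwise $z$ was already assigned to $d_{t+1}$ before the step. Tameness thus provides the hypotheses of Lemma 15, with $\gamma$ multiplied by $\beta N^{-(t-1)}$. Hence

$$\mathbb E h_{t-1}(S_{t-1})\le\mathbb E h_t(S_t).$$

The success probability is therefore at most $\mathbb E h_T(S_T)$. It tends to this value when all loops are iterated many times and the epilogue approaches $h_0$.

The prologue fills the empty cache with $U_T$ and the block of the output register. By (6), $h_T(S_T)=\alpha+\beta\cdot\mathrm{payoff}$. ∎

### 4.4 Reduction to Exist-Hit

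**Theorem 18.** *For each fixed $N\ge3$, exist-hit for random replacement is undecidable, even with a number of blocks that depends only on $N$.*

*Proof.* Use Proposition 9 with $x_0=(1,0,\dots,0)$. Let $b$ be the initial block of the first register. Choose distinct $a,d\in U_0$, take $a$ as the target, and take $\Gamma(U_0,a,d)\,b$ as the epilogue.

Just before the last access, the success probability is

$$h(S)=\mathbf 1[a\in S]\,\frac{m+\mathbf 1[b\in S]}N .$$

Thus $Q_{U_0}h=[U_0,\alpha+\beta x_0]$ with $\alpha=m/N$ and $\beta=1/N$.

The difference $D=h-Q_{U_0}h$ is at most $1/N$ everywhere, and at most $-m/N$ when $a\notin S$. With the notation of Lemma 14, we have $D(S)\le-m/N+\mathbf 1[W\not\subseteq S]$ on $\mathcal E$. So

$$\mathbb E D(S)\le\Pr[\mathcal E]\,(-m/N+N\rho_K)\le0 .$$

By (5), Lemma 17 applies. Some path has success probability greater than $\lambda=\alpha+\beta\Lambda$ if and only if the PCP instance has a solution. ∎

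### 4.5 Reduction to Exist-Miss

**Theorem 19.** *For each fixed $N\ge3$, exist-miss for random replacement is undecidable, even with a number of blocks that depends only on $N$.*

*Proof.* Use $x_0=(0,1,\dots,1)$. Let the target $a$ be the initial block of the first register, and let the epilogue be any gadget over $U_0$. For $h(S)=\mathbf 1[a\notin S]$, we have $Q_{U_0}h=[U_0,x_0]\ge h$. By (5), Lemma 17 applies with $\alpha=0$ and $\beta=1$. Take $\lambda=\Lambda$. ∎

### 4.6 Extension to victims drawn among all lines

A common variant of the policy draws a line uniformly even when some lines are empty. This amounts to starting from a set $F$ of $N$ blocks that the program never accesses. Our upper bounds cover this variant, since one may prepend $N$ fresh accesses to the graph. Undecidability needs a further argument.

**Theorem 20.** *Theorems 18 and 19 also hold for this variant.*

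*Proof.* Treat the blocks of $F$ as $N$ extra registers that are never averaged. Their initial value is 0 for exist-hit and 1 for exist-miss, so the arguments about epilogues are unchanged. Repeat each prologue $K$ times.

As the loops are iterated, the success probability still tends to $\mathbb E h_T(S_T)$. By (6), this is within $\beta N^{-T}$ of $\alpha+\beta\cdot\mathrm{payoff}$, whatever the state before the prologue. By (3), a PCP solution therefore still gives a path above $\lambda$. Assume from now on that there is no solution.

*Exist-hit.* The extra registers count as parked, so the machine remains tame, and the success probability is at most $\mathbb E h_T(S_T)$. From any full state, the repeated prologue yields the intended state except with probability $\rho_K$. The output register has deficit at most $2g$. Hence

$$\mathbb E h_T(S_T)\le\alpha+\beta\,(\mathrm{payoff}+2\rho_KN^{-T}g)<\lambda,$$

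by (3), (4) and $\rho_K<1/4$.

*Exist-miss.* The extra registers hold the top value. This does not affect the $t_0$ steps of the initialization, so the success probability is at most $\mathbb E h_{t_0}(S_{t_0})$. Let $Y$ be the blocks of $N$ of the bottoms parked in Lemma 12. We add $K$ passes through $Y$ at the very start of the program.

Write $h_{t_0}=h'+h''$, where $h'$ is obtained by giving all registers in $F\cup Y$ the midpoint of the top and bottom values. In $h'$ these registers count as parked, because $1/2\ge1/m$. The argument for exist-hit thus gives $\mathbb E h'(S_{t_0})<\lambda$. The function $h''$ is a positive multiple of

$$\frac{|S\cap F|-|S\cap Y|}{|S\setminus U_{t_0}|}.$$

After the passes through $Y$, the cache is a subset of $F\cup Y$, and the expected number of its blocks in $F$ is at most $\rho_K\le N/2$. From then until $w_{t_0}$, no block of $F\cup Y$ is accessed. The $N$ blocks present therefore evolve symmetrically, under a law that does not depend on their names. So each contributes the same expected weight to the fraction above, and $\mathbb E h''(S_{t_0})\le0$. ∎

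## 5 Analysis with a tolerance

The associativity is now part of the input. There are two obstacles to short witnesses: a path may change its working set many times, and it may spend a long time within one working set.

### 5.1 Forgetting the distant past

The first obstacle is removed by a standard coupling argument. The use of forgetfulness in the study of probabilistic automata goes back to Rabin [11].

**Lemma 21.** *Let $w$ be a concatenation of $L$ words, each with more than $N$ distinct blocks. If $h$ takes values in $[0,1]$, then $|P_wh(S)-P_wh(S')|\le\rho_L$ for all full states $S,S'$.*

*Proof.* Run the two caches together. When both miss, match their victims by a bijection that fixes their common blocks. The number $k$ of blocks held by the first cache only never increases. Whenever the first cache misses, $k$ decreases with probability $k/N$. Each of the $L$ words causes such a miss, so finally $\mathbb Ek\le\rho_L$. ∎

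### 5.2 Shortening a path within a working set

Let $\Delta_bh=P_bh-h$. This function vanishes on states containing $b$, and $\Delta_bP_b=0$.

**Lemma 22.** *Let $b_1\dots b_k$ be a word over $U$, where $|U|\le N$, and put $h_t=P_{b_{t+1}\dots b_k}h$. Then*

$$\sum_{t=1}^k\|h_{t-1}-h_t\|\le N\sum_{c\in U}\|\Delta_ch\|.$$

*Proof.* We first show that, for $b\ne c$ and any $h$,

$$
\|\Delta_cP_bh\|\le\|\Delta_ch\|+\tfrac1N\|\Delta_bh\|. \tag{7}
$$

Let $f=P_bh$ and $c\notin S$. The functions $f$ and $h$ agree on states containing $b$. So, if $b\in S$,

$$\Delta_cf(S)=\Delta_ch(S)+\tfrac1N\Delta_bh(S-b+c),$$

which obeys the bound. If $b\notin S$, put

$$Z=N^{-2}\sum_{y,y'\in S,\ y\ne y'}f(S-y-y'+b+c).$$

Expanding, and using $f=P_bf$, gives

$$P_cf(S)=Z+\tfrac1Nf(S),\qquad P_bP_cf(S)=Z+\tfrac1NP_cf(S).$$

Hence $(1+1/N)\Delta_cf(S)=P_b\Delta_cf(S)$. The right side is an average of values of $\Delta_cf$ on states containing $b$. This proves (7).

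Let $\Phi(h)=\sum_{c\in U}\|\Delta_ch\|$. For $b\in U$, summing (7) over $c\in U-b$ gives $\Phi(P_bh)\le\Phi(h)-\frac1N\|\Delta_bh\|$. The lemma follows by telescoping. ∎

We now cut the path into segments along which $h_t$ hardly changes. Replacing a segment will cost the product of this small change and the probability of a miss in the replacement.

**Lemma 23.** *Let $h$ take values in $[0,1]$, and let $0<\varepsilon\le1$. Any path whose word $w$ has at most $N$ distinct blocks can be replaced by a path with the same endpoints and length $O(|V|N^7/\varepsilon)$, whose word $w'$ satisfies $\|P_wh-P_{w'}h\|\le\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/(3N^4)$. Give position $t$ of $w$ the weight $\|h_{t-1}-h_t\|$. By Lemma 22, the total weight is at most $N^2$. Mark each position at which the running total reaches or passes a new positive multiple of $\delta$. There are at most $N^2/\delta$ marks, and each maximal unmarked segment has weight at most $\delta$.

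Keep the marked edges. By Lemma 5, replace each segment $u$ by a segment $u'$ with the same endpoints, the same set $W$ of blocks, and length at most $N|V|$. The new word $w'$ has the required length.

Let $f$ be the function $h_t$ at the right end of $u$. Then $\|P_uf-f\|\le\delta$. Each $c\in W$ occurs in $u$, so some function within $\delta$ of $f$ is fixed by $P_c$. Hence $\|\Delta_cf\|\le2\delta$, and Lemma 22 gives $\|P_{u'}f-f\|\le2N^2\delta$. Moreover, neither segment changes a state that contains $W$. Therefore

$$|P_uf(S)-P_{u'}f(S)|\le3N^2\delta\cdot\mathbf 1[W\not\subseteq S].$$

Fix a starting state and make the replacements from left to right. At each replacement, the prefix is that of $w'$ and the suffix is that of $w$. If $W\not\subseteq S$, then $u'$ causes a miss. The error is thus at most $3N^2\delta$ times the probability of a miss within $u'$ during the execution of $w'$. By Lemma 4(2), these probabilities sum to at most $N^2$. The total error is at most $3N^4\delta=\varepsilon$. ∎

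**Theorem 24.** *Let $0<\varepsilon\le1$. For every path from the starting node to the final node, there is another of length*

$$O\!\left(|V|\,N^9\,\varepsilon^{-1}\log^2(2N/\varepsilon)\right)$$

*whose success probability differs by at most $\varepsilon$.*

*Proof.* If the path has at most $N$ distinct blocks, nothing is evicted, and Lemma 5 suffices. Otherwise, apply Lemma 5 to the shortest prefix with $N$ distinct blocks. This preserves the full state reached after that prefix.

Cut the rest of the path, from left to right, into maximal *phases* with at most $N$ distinct blocks each. Any two consecutive phases together have more than $N$ blocks.

Let $L=\lceil N\ln(2N/\varepsilon)\rceil$. If there are more than $2L$ phases, replace all but the last $2L$ by a single simple path. By Lemma 21, this costs at most $\varepsilon/2$. Then shorten the at most $2L$ remaining phases, from last to first, using Lemma 23 with error $\varepsilon/(4L)$ each. ∎

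### 5.3 Complexity

Promise-MA is the class of promise problems whose positive instances have polynomial-size certificates, checkable in randomized polynomial time with bounded error.

**Theorem 25.** *Exist-hit and exist-miss with tolerance are in promise-MA. Both are NP-hard, even for acyclic graphs and $\varepsilon=1/4$.*

*Proof.* The certificate is a path given by Theorem 24 with error $\varepsilon/3$. The verifier simulates the cache along it $O(\varepsilon^{-2})$ times, and compares the frequency of success with $\lambda+\varepsilon/3$.

For the hardness of exist-hit, we amplify the LRU reduction of [8, §3.2]. Given a CNF formula with $k$ variables, that reduction builds an acyclic graph labeled by literals. It has one choice per variable and one per clause, and it has a path with at most $k$ distinct labels if and only if the formula is satisfiable.

Let $N=k+1$. Access a fresh block $a$, then traverse $N$ copies of this graph. If the formula is satisfiable, repeating a suitable path causes no eviction. Otherwise each copy accesses at least $N$ blocks other than $a$, and so forces an eviction if $a$ is still present. The hit probability is then at most $(1-1/N)^N<1/2$. Take $\lambda=1/2$.

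For exist-miss, we use Feige's gap theorem for maximum coverage [3]. Given subsets of an $M$-element set and an integer $k$, it is NP-hard to distinguish whether some $k$ subsets cover everything, or any $k$ cover at most $2M/3$ elements.

Let $N=\lfloor2M/3\rfloor+1\le M$. Access a fresh block $a$, then make $k$ successive choices of a subset and access its elements. In the second case, nothing is ever evicted. In the first case, some path makes at least $M+1-N\ge M/3$ first accesses to blocks while the cache is full. Its miss probability is at least $1-(1-1/N)^{M/3}\ge1-e^{-1/3}>1/4$. Take $\lambda=0$. ∎

**Remark 26.** The problems with tolerance are therefore not PSPACE-hard unless $\mathrm{PSPACE}=\mathrm{MA}$. If some language decidable in time $2^{O(n)}$ requires circuits of size $2^{\Omega(n)}$, the verifier can be derandomized [4], and they are NP-complete as promise problems.

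## 6 Conclusion and future work

With three ways or more, no algorithm can decide exactly whether a given bound on the miss probability of an access holds on all paths. This is so even though the program has no variables, guards or procedure calls. Yet an additive tolerance restores witnesses of polynomial length, which is the property that separates LRU from the other policies in [8]. For those other policies a tolerance does not help, since all their probabilities are 0 or 1.

The undecidability proof uses extremely small differences of probability, so it does not rule out accurate analyses in practice. Safety arguments do involve very small probabilities, however, and our bound on witnesses is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$. We leave open the complexity when the tolerance is written in binary, and whether membership in NP can be proved without a derandomization hypothesis. We have also not treated initial cache contents chosen by an adversary, or procedure calls.
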